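# Influence in a Directed Ising Network: PSPACE-Hardness Beyond the Mean-Field Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising influence maximization asks how to spend a budget of external field so as to maximize the stationary magnetization of a ferromagnetic network. Lynn and Lee posed the problem on directed graphs, solved its mean-field version for non-negative fields, and located the mean-field critical point at $\beta_c=1/\rho(J)$. We ask what this point means for the exact problem, and we show that it is a sharp computational threshold. For $\beta\le\beta_c$, the exact magnetization can be estimated in polynomial time. For any fixed ratio $\beta/\beta_c>1$, estimating it is PSPACE-complete, and finding an allocation within a polynomial factor of the optimum is PSPACE-hard. This holds with non-negative couplings, unit in-degrees and no initial field, where the mean-field problem is concave. Both hardness results follow from a universality theorem: any odd monotone function computable in polynomial space can be the rule by which a network follows its opinion leaders.

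## 1 Introduction

Lynn and Lee [1] model opinions as Ising spins evolving under Glauber dynamics on a weighted, directed graph, and marketing as an external field. They replace the stationary magnetization by its mean-field (MF) approximation. On strongly-connected graphs they prove that the MF equations bifurcate at $\beta_c=1/\rho(J)$, and that the MF objective is concave at every temperature when the initial field is non-negative. Their MF theory makes no distinction between directed and undirected graphs. This raises a natural question: how hard is the exact problem on a directed graph, and does $\beta_c$ play any role in it?

Most later work treats symmetric couplings, for which the stationary law is a Boltzmann distribution [2, 3]. For a symmetric ferromagnet in a non-negative field, the magnetization can be approximated in polynomial time at every temperature [4, 5]. The NP-hardness thresholds of Chen and Mossel [6] for influence maximization, and of Galanis, Štefankovič and Vigoda [7] for counting, use negative couplings. We know of no earlier hardness result for the stationary state of a directed ferromagnet.

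PSPACE-hardness is known for Bayesian opinion exchange [8] and, closer to our setting, for noiseless majority dynamics with a prescribed initial state and update schedule [9, 10]. The latter proofs run a computation on *dual-rail* wires, with each bit stored beside its negation. The stationary state of a ferromagnet cannot hold a running computation of this kind. By Harris's inequality [11] it is positively associated, so any increasing $\pm1$-valued observables $x,\bar x$ satisfy
$$\operatorname{Var}(x)\le \operatorname{Var}(x+\bar x)\le 4P(x=\bar x).$$
A reliable dual-rail bit is therefore almost constant. We instead let the two rails fluctuate independently, and we evaluate quantifiers by averaging over a hierarchy of time scales.

Our contributions are the following.

1. We prove polynomial mixing on every directed network for all $\beta\le\beta_c$, including the critical point (Section 3).
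2. We show that for every $\beta>\beta_c$, the exact objective can encode any odd monotone function computable in polynomial space (Section 4).
3. We deduce that estimating the magnetization is PSPACE-complete above $\beta_c$, and that no efficient algorithm finds a polynomially approximate allocation unless $\mathrm{P}=\mathrm{PSPACE}$ (Section 5).

Complete proofs are in the appendices.

## 2 The exact problem on a directed network

A network on $n$ nodes is a matrix $J\in\mathbb R^{n\times n}_{\ge0}$, where $J_{ij}$ is the influence of $j$ on $i$. Each node holds an opinion $\sigma_i\in\{\pm1\}$ and is updated at rate one. At an update it takes the value $+1$ with probability
$$\tfrac12\Big(1+\tanh\Big[\beta\Big(\sum_jJ_{ij}\sigma_j+h_i\Big)\Big]\Big).$$
This chain has a unique stationary law, the same as that of the discrete-time chain in [1]. The *magnetization* is $M(\mathbf h)=\sum_i\langle\sigma_i\rangle$ under this law. We put $\beta_c=1/\rho(J)$, where $\rho$ is the spectral radius.

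**Definition 1.** (*Ising influence maximization (IIM)* [1], with zero initial field.) Given $J$, $\beta$ and a budget $H$, maximize $M(\mathbf h)$ over $\mathcal F_H=\{\mathbf h\ge0:\sum_ih_i=H\}$.

We call $J$ *normalized* if its diagonal is zero and each of its rows sums to one. In that case $\beta_c=1$. For $\beta>1$, let $m_*$ be the positive solution of $m=\tanh(\beta m)$.

**Definition 2.** (*Positive formula.*) Identify true with $+1$ and false with $-1$. A positive formula is an expression
$$f(\mathbf g)=Q_qy_q\cdots Q_1y_1\,\Phi(\mathbf g,\mathbf y),\qquad Q_r\in\{\exists,\forall\},\quad q\ge1,$$
where $\Phi$ is built with AND and OR from constants, the literals $y_r,\neg y_r$, and the unnegated variables $g_1,\dots,g_K$. Its size $S\ge\max(q,K)$ is its number of symbols. We call $f$ *odd* if $f(-\mathbf g)=-f(\mathbf g)$.

Every monotone function computable in polynomial space has positive formulas of polynomial size. Indeed, $f(\mathbf g)=\exists\mathbf y\,[\bigwedge_j(\neg y_j\vee g_j)\wedge f(\mathbf y)]$, and $f(\mathbf y)$ can be written as a quantified Boolean formula [12].

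**Notation.** For a set of nodes $B$, we write $X_B$ for its average spin and $h(B)=\sum_{i\in B}h_i$. A *clique* of size $N$ has $J_{ij}=1/(N-1)$ for distinct members and receives no other influence. Clique sizes are always odd. Except in Theorem 3, $\beta>1$ and $H>0$ are fixed rationals, and $c$, $C$ and $O(\cdot)$ denote positive constants depending only on them.

## 3 Fast mixing up to the critical interaction strength

**Theorem 3.** *Let $\beta\rho(J)\le1$, let $\mathbf h\in\mathbb R^n$, and put $a=\beta\max_{ij}J_{ij}$. From any initial state, the dynamics is within total variation distance $\epsilon$ of stationarity after time*
$$O\big(n^3\log(n(2+a))+n^2\log(1/\epsilon)\big),$$
*with an absolute implied constant. Hence $M(\mathbf h)/n$ can be estimated to within $\epsilon$ in randomized time polynomial in the input length and $1/\epsilon$.*

*Proof sketch.* We couple two copies and weight their disagreements by an approximate left Perron vector. At $\beta_c$ the total weight need not contract, but its square root does.

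*Remark.* For $\beta<\beta_c$, fast mixing follows from the matrix-norm criteria of Hayes [13] and of Dyer, Goldberg and Jerrum [14], whose weighting idea we use. Theorem 3 adds a bound that is uniform up to and at $\beta_c$.

## 4 The structure of the exact magnetization above $\beta_c$

Above $\beta_c$, a large clique keeps its majority opinion for an exponentially long time, so it can act as an opinion leader. Our main theorem shows that the rest of the network can follow several such leaders according to a very general rule.

**Theorem 4.** *There is an absolute constant $\kappa$ with the following property. Fix $\beta>1$ and $H>0$. Given a positive formula $f$ of size $S$ and an integer $1/\theta\ge1$, one can construct in time polynomial in $S/\theta$ a normalized network with $n\le C(S/\theta)^\kappa$ nodes, containing disjoint cliques $B_1,\dots,B_K$. If $f$ is odd, then for every $\mathbf h\in\mathcal F_H$,*
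$$\Big|\frac{M(\mathbf h)}n-m_*\,\mathbb E f(\mathbf g)\Big|\le\theta, \tag{1}$$
*where the $g_j=\operatorname{sign}X_{B_j}$ are the independent stationary majority opinions of the cliques. They satisfy*
$$\mathbb E g_j\le\beta h(B_j),\qquad \mathbb E g_j\ge\tfrac12\tanh(\beta Hm_*/2)\ \text{ if $\mathbf h$ is spread uniformly over $B_j$}. \tag{2}$$
*After an exponentially small perturbation of $J$, the network is also strongly connected, and (1) still holds with $\mathbf g$ distributed as before.*

*Proof sketch.* Large blocks of nodes act as reliable majority gates, as in von Neumann's multiplexing [15]. A gate that reads its own output is a memory latch, known as a Muller C-element [16]. Coincidences among small cliques give rare pulses whose rates we can tune.

For a quantifier $\exists y$, two latches drive the rails $y$ and $\bar y$ independently. Each is rarely $+1$, and both are slow enough for the inner quantifiers to settle. If a witness exists, the inner circuit outputs $+1$ for at least a small fraction of the time. If none exists, it does so essentially only when both rails are $+1$, which is far rarer. Still slower latches sample the inner output and tell these two frequencies apart. Universal quantifiers are treated dually. Each quantifier adds only polynomially many nodes.

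Without an initial field, the network has no built-in constants. As in [10], a pair of references holding opposite opinions supplies them. We use many random pairs and take a majority, which no allocation of the budget can subvert.

## 5 The hardness of evaluating and maximizing influence

Theorem 3 and the next result identify $\beta_c$ as the threshold for estimating the magnetization.

**Theorem 5.** *There is an absolute constant $\delta>0$ with the following property. Fix $\beta>1$ and $H>0$, and let $\gamma=\frac{m_*}4\tanh(\beta Hm_*/2)$. Given a normalized, strongly-connected network and $\mathbf h\in\mathcal F_H$, it is PSPACE-complete to distinguish $M(\mathbf h)\ge\gamma n$ from $M(\mathbf h)\le n^{1-\delta}$.*

*Proof sketch.* Make the network follow $B_1$ if a given quantified formula is true and $B_2$ otherwise, and spend the budget on $B_1$.

An algorithm might still find a good allocation without knowing its value. We rule this out as well.

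**Theorem 6.** *Fix $\beta>1$ and $H>0$, and let $\delta$ be as in Theorem 5. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm returns, for every normalized strongly-connected network, a field $\mathbf h\in\mathcal F_H$ with*
$$M(\mathbf h)\ge n^{-\delta}\max_{\mathbf h'\in\mathcal F_H}M(\mathbf h').$$

*Proof sketch.* Make the network follow one of $K$ leaders, whose identity is the answer to a hard question. A good allocation excludes one wrong answer, namely the leader receiving the least field. Repeated exclusion suffices to evaluate quantified formulas. This pruning idea comes from enumerative counting and membership comparability [17, 18].

*Remark.* On all of these instances the MF objective is smooth and concave [1, Theorems 4 and 6]. The hardness also disappears from the evaluation problem when $J$ is symmetric [4, 5].

## 6 Conclusions

For directed ferromagnets, the MF critical point separates polynomial-time estimation of the magnetization from PSPACE-completeness. Above it, the exact influence maximization problem is PSPACE-hard to approximate, although its MF version remains concave.

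Two questions remain open. Our networks have unbounded degree, and it would be interesting to find the threshold for bounded degree. Also, for $\beta\le\beta_c$ we show that allocations can be evaluated efficiently, but we do not determine the complexity of optimizing them.

## Appendix A: Preliminaries

Give each node a rate-one Poisson process of updates on $\mathbb R$, with independent *marks* $U$ uniform on $[-1,1]$. An update sets $\sigma_i=+1$ exactly when $U<\tanh[\beta((J\boldsymbol\sigma)_i+h_i)]$. Paths are right-continuous. "The marks" of a node always include its update times.

In this appendix $J$ is normalized, $\mathbf h\in\mathcal F_H$, and the process is stationary. Consider $N$ nodes with no outside inputs. With probability at least $e^{-CN}$, all are updated in a given unit interval and their last marks lie below $-\tanh\beta$. They then all equal $+1$, whatever their initial state. Hence
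$$P(\text{some two initial states have not coalesced after time }u)\le\exp(-e^{-CN}\lfloor u\rfloor). \tag{3}$$
In particular, each clique is a function of its own marks, and distinct cliques are independent.

### A.1 Cliques

A clique $B$ *shows* $s\in\{\pm1\}$ when $sX_B\ge m_*/2$. It is *steady* on a time interval if it shows the same sign throughout.

**Lemma 7.** *Let $B$ be a clique of size $N\ge C$, with stationary law $\pi_{\mathbf h}$. Then:*

*(a) $e^{-2\beta h(B)}\le\pi_{\mathbf h}/\pi_0\le e^{2\beta h(B)}$.*

*(b) $B$ fails to be steady on a given interval of length $u$ with probability at most $C(1+Nu)e^{-cN}$.*

*(c) $g=\operatorname{sign}X_B$ satisfies (2).*

*Proof.* The clique is reversible, with
$$\pi_{\mathbf h}(\boldsymbol\sigma)\propto\exp\Big(\frac{\beta N^2X_B^2}{2(N-1)}+\beta\sum_{i\in B}h_i\sigma_i\Big).$$
This gives (a).

By Stirling's formula, $\pi_0(X_B=x)\propto\exp(N\psi(x)+O(\log N))$, where $\psi(x)$ is $\beta x^2/2$ plus the entropy of a spin with mean $x$. The only maximizers of $\psi$ are $\pm m_*$. Together with (a), this gives $\pi_{\mathbf h}(|X_B|<m_*/2)\le Ce^{-cN}$. Steps of size $2/N$ cannot jump over this region. Updates occur at rate $N$ and preserve $\pi_{\mathbf h}$, so a first-moment bound gives (b).

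For (c), put $Y=\beta\sum_{i\in B}h_i\sigma_i$. Spin-flip symmetry gives
$$\mathbb Eg=\frac{\mathbb E_0[g\sinh Y]}{\mathbb E_0[\cosh Y]}\le\tanh(\beta h(B)).$$
If $Y=\beta HX_B$, the ratio equals $\mathbb E_{\mathbf h}\tanh(\beta H|X_B|)$, which is at least $\frac12\tanh(\beta Hm_*/2)$. ∎

### A.2 Relays

A *relay* is a block $B$ of $L$ nodes with identical rows of $J$. Let $z(t)=(J\boldsymbol\sigma(t))_i$, $i\in B$, be their common input.

**Lemma 8.** *Let $0<\eta<1$, $\xi=\eta/(12+\beta)$, $\tau_0=1+\ln(1/\xi)$ and $L\ge H/\xi^2$. Except with probability $4(1+2T/\xi)e^{-2\xi^2L}$, every $t\in[-T,T]$ satisfies*
$$\tanh\Big(\beta\inf_{[t-\tau_0,t)}z\Big)-\eta\;\le\; X_B(t)\;\le\;\tanh\Big(\beta\sup_{[t-\tau_0,t)}z\Big)+\eta. \tag{4}$$

*Proof.* Take a grid of times with spacing $\xi$. At a grid time $t_0$, the following hold except with probability $4e^{-2\xi^2L}$.

- At most $2\xi L$ nodes have no update in $(t_0-\tau_0+1,t_0]$.
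- At most $2\xi L$ nodes have an update in $(t_0,t_0+\xi]$.
- The empirical distribution function of the nodes' last marks at time $t_0$ is within $\xi$ of the uniform one.

The first two follow from Hoeffding's inequality. The third is the Dvoretzky–Kiefer–Wolfowitz inequality [19], which bounds the probability of a deviation $\xi$ for $L$ i.i.d. samples by $2e^{-2\xi^2L}$. In addition, at most $H/\xi\le\xi L$ nodes have $h_i>\xi$.

Let $t\in[t_0,t_0+\xi]$, and let $z_-,z_+$ be the infimum and supremum in (4). Outside a set of $5\xi L$ nodes, a spin at time $t$ is $+1$ if its last mark at $t_0$ is below $\tanh\beta z_-$. It is $-1$ if that mark is at least $\tanh\beta z_++\beta\xi$. Hence $\tanh\beta z_--12\xi\le X_B(t)\le\tanh\beta z_++(12+\beta)\xi$. ∎

### A.3 Gates and latches

Let $0<\theta\le m_*/4$ and $w_0=m_*/12$. Put
$$\lambda=\frac{m_*-\tanh\beta w_0}{m_*-w_0}\in(0,1),\qquad \eta=(1-\lambda)\theta/2.$$
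Let $D\ge2$ be the least integer with $\lambda^D\le\theta/2$, and put $\tau=D\tau_0$.

Consider a chain of $D$ relays, in which each relay after the first takes the average spin of its predecessor as input. The last relay is called a *signal*. It *shows* $s$ when $sX\ge m_*-\theta$. The chain is a *reader* if its first input is the average spin of a clique. It is a *gate* if its first input is the mean of the average spins of three signals.

Let $\mathcal R$ be the event that (4) holds for all relays on $[-T,T]$. The next two lemmas are deterministic statements on $\mathcal R$, for times in $[-T+2\tau,T]$.

**Lemma 9.** *Every signal satisfies $|X|\le m_*+\theta$. A reader shows $s$ at time $t$ if its clique shows $s$ throughout $[t-\tau,t)$. A gate shows $s$ at time $t$ if, at each time in $[t-\tau,t)$, at least two of its inputs show $s$.*

*Proof.* By concavity,
$$\tanh\beta w\ge m_*-\lambda(m_*-w)\ \text{ on }[w_0,m_*],\qquad \tanh\beta w\le m_*+\lambda(w-m_*)\ \text{ for }w\ge m_*.$$
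Each relay therefore turns a bound $d$ on the deviation from $m_*$ into the bound $\lambda d+\eta$. After $D$ relays the bound is at most $\lambda^D+\theta/2\le\theta$.

Thus any input gives an output at most $m_*+\theta$, and an input that is at least $w_0$ throughout $[t-\tau,t)$ gives an output at least $m_*-\theta$. The same holds with signs reversed. Finally, two signals showing $+1$ and any third signal have mean at least $m_*/3-\theta\ge w_0$. ∎

Divide time into *slots* $[t\Delta,(t+1)\Delta)$, indexed by $t\in\mathbb Z$, where $\Delta\ge2\tau$. Showing a sign "in" a set of slots means showing it throughout those slots. The *latch* $\operatorname{Lat}(u,v)$ is the gate whose inputs are $u$, $v$ and its own output.

**Lemma 10.** *(a) Consider a feed-forward circuit of gates and readers of depth at most $\Delta/\tau$. Suppose that, as a Boolean majority circuit, it outputs $s$ under some assignment of signs to its inputs. If the inputs assigned $s$ show $s$ in slots $t-1$ and $t$, then the output shows $s$ in slot $t$.*

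*(b) If $u$ and $v$ show $s$ in slot $t'$, and one of them shows $s$ in slots $t',\dots,t$, then $\operatorname{Lat}(u,v)$ shows $s$ in slots $t'+1,\dots,t$.*

*Proof.* A gate with Boolean value $s$ has two inputs with value $s$, so (a) follows from Lemma 9 by induction on depth.

In (b), the latch shows $s$ during the last $\tau$ time units of slot $t'$. Suppose it first fails to do so at some later time, before the end of slot $t$. Two of its inputs showed $s$ during the preceding $\tau$ time units, which contradicts Lemma 9. ∎

Part (a) places no condition on the inputs assigned $-s$. They may show either sign, or neither.

## Appendix B: Proofs

### B.1 Theorem 3

Put $A=\beta J$, $\zeta=1/(32n^2)$ and
$$\mathbf v^T=\sum_{k\ge0}(1+\zeta)^{-k}\mathbf 1^TA^k=(1+\zeta)\mathbf 1^T\big((1+\zeta)I-A\big)^{-1}.$$
Then $\mathbf v\ge\mathbf 1$ and $\mathbf v^TA\le(1+\zeta)\mathbf v^T$. The matrix $(1+\zeta)I-A$ has determinant at least $\zeta^n$ in modulus, and its cofactors are at most $n!(2+a)^n$ in modulus. Hence $\ln\sum_iv_i=O(n\log(n(2+a)))$.

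Run two copies with the same marks. Let $\mathcal D$ be the set of nodes where they differ, and put $W=\sum_{i\in\mathcal D}v_i$ and $a_i=\sum_{j\in\mathcal D}A_{ij}$. After an update, node $i$ disagrees with probability
$$p_i\le\sup_y\tfrac12[\tanh(y+a_i)-\tanh(y-a_i)]=\tanh a_i.$$
Also $\sum_ia_iv_i\le(1+\zeta)W$. Using $\sqrt{1+x}\le1+x/2$ and $\sqrt{1-x}\le1-x/2-x^2/8$, the generator $\mathcal L$ of the coupling satisfies, when $W>0$,
$$\frac{\mathcal L\sqrt W}{\sqrt W}\le\frac\zeta2-\frac12\sum_i(a_i-p_i)\frac{v_i}W-\frac18\sum_{i\in\mathcal D}(1-p_i)\frac{v_i^2}{W^2}.$$
All summands are non-negative. Choose $i\in\mathcal D$ with $v_i\ge W/n$. If $p_i\le3/4$, the last term subtracts at least $1/(32n^2)$. Otherwise $a_i-p_i\ge p_i^3/3>1/8$, and the middle term subtracts at least $1/(16n)$.

In both cases $\mathcal L\sqrt W\le-\sqrt W/(64n^2)$. Since $W\ge1$ whenever $\mathcal D\ne\emptyset$,
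$$P(\mathcal D_t\neq\emptyset)\le\Big(\sum_iv_i\Big)^{1/2}e^{-t/(64n^2)}.$$
Taking one copy stationary proves the mixing bound. Averaging $O(\epsilon^{-2})$ independent runs estimates $M/n$. ∎

### B.2 Theorem 4

It suffices to prove (1) with error $O(\theta)$ for $\theta\le m_*/4$, and then rescale $\theta$. Fix $\mathbf h\in\mathcal F_H$. The construction will not depend on $\mathbf h$.

#### B.2.1 Parameters

We use small cliques, called *coins*, and *large cliques*. The parameters are chosen in the following order.

- Coins have size $N\approx C_1S/\theta$.
- We put $\Lambda=2^\ell$, where $\ell\approx C_2N$ is even. The constant $C_2$ makes the right side of (3) at most $e^{-N}$ for a coin and $u=\sqrt\Lambda-2$.
- The integer $\Delta\ge2\tau$ is large enough for Lemma 10(a) to cover each feed-forward circuit below. These have depth $O(S+q\ell)$, so $\Delta$ is polynomial in $N$.
- We put $T_r=\Lambda^{60r+1}$ and $T=4T_q\Delta$, so that $\ln T=O(qN)$.
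- Large cliques have size about $C_3qN$, and relays have size $L\approx C_3qN/\theta^2$.

We take $C_1$ large, so that $N$ and $\Lambda$ exceed any required constant. The number of blocks will be polynomial in $N$ and independent of $C_3$. By Lemmas 7 and 8, for large $C_3$,
$$P(\mathcal R\text{ holds and all large cliques are steady on }[-T,T])\ge1-\theta. \tag{5}$$

Let $\oplus$ and $\ominus$ be two *reference* signals. For now, suppose that they show $+1$ and $-1$ respectively. Then a gate with inputs $u,v,\ominus$ acts as AND, and a gate with inputs $u,v,\oplus$ acts as OR. Lemma 10(a) therefore applies to monotone formulas.

#### B.2.2 Pulses

For a coin $B$, let $E^s_B(t)$ be the following event: from every state at the start of slot $t-\sqrt\Lambda+1$, the marks make $B$ show $s$ in slots $t-1$ and $t$. It depends only on the marks of $B$ in the slots $(t-\sqrt\Lambda,t]$.

A *$(+)$-pulse of order $k\le60q$* is the AND of the readers of $k\ell$ new coins. A *$(-)$-pulse* is their OR. An $s$-pulse *fires* at $t$ if $E_B^s(t)$ holds for all its coins. It is *quiet* at $t$ if $E_B^{-s}(t)$ holds for at least one of them. By Lemma 10(a), on $\mathcal R$ it shows $s$ in slot $t$ if it fires, and it shows $-s$ if it is quiet.

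**Lemma 11.** *For a pulse of order $k$ and a fixed set $I$ of slots,*
$$P(\text{it is not quiet at some }t\in I)\le C|I|\Lambda^{-k},\qquad P(\text{it fires at no }t\in I)\le\exp\big(-c|I|\Lambda^{-k-1/2}\big).$$

*Proof.* Put $p_B^s=\pi_{\mathbf h}(sX_B>0)$. By Lemma 7(a), $p_B^s$ lies between $\frac12e^{-2\beta h(B)}$ and $\frac12e^{2\beta h(B)}$. By Lemma 7(b) and (3),
$$|P(E_B^s(t))-p_B^s|\le C(1+2N\Delta)e^{-cN}+e^{-N}\le\frac{e^{-2\beta H}}{120q\ell},$$
where the last step holds because $\Delta$, $q$ and $\ell$ are polynomial in $N$. Hence
$$P(E_B^s(t))\ge p_B^s\Big(1-\frac1{60q\ell}\Big),\qquad 1-P(E_B^{-s}(t))\le p_B^s\Big(1+\frac1{60q\ell}\Big).$$
Multiply over the $k\ell\le60q\ell$ coins and use $\sum_Bh(B)\le H$. At a given slot, the pulse fires with probability at least $c\Lambda^{-k}$, and it fails to be quiet with probability at most $C\Lambda^{-k}$.

The first claim is now a union bound. For the second, some residue class modulo $\sqrt\Lambda$ contains at least $|I|/\sqrt\Lambda$ slots of $I$, and firings at these slots are independent. ∎

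#### B.2.3 Evaluating the quantifiers

Let $f_r=Q_ry_r\cdots Q_1y_1\Phi$. We build a module $\mathcal M_r$ whose input signals are the references, $g_1,\dots,g_K$, and two rails $y_i,\bar y_i$ for each $i>r$. An assignment $\alpha$ to the free variables of $f_r$ gives each $g_j$ and each rail a value, with $\bar y_i=-y_i$.

The module $\mathcal M_0$ is the circuit $\Phi$, with $\neg y_i$ read from $\bar y_i$. For $r\ge1$, put $k=60r-58$, so that $T_{r-1}=\Lambda^{k-1}$ and $T_r=\Lambda^{k+59}$. If $Q_r=\exists$, then $\mathcal M_r$ consists of the following parts, each pulse having its own coins.

- One copy of $\mathcal M_{r-1}$, with output $Z$.
- The rails $y_r$ and $\bar y_r$. Each is a latch $\operatorname{Lat}(u,v)$, where $u$ is a $(+)$-pulse of order $k+10$ and $v$ is a $(-)$-pulse of order $k$.
- Forty-one *detectors*. Each is a latch $\operatorname{Lat}(Z\wedge u,v)$, where $u$ is a $(+)$-pulse of order $k+42$ and $v$ is a $(-)$-pulse of order $k+57$.
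- The output, which is a fixed monotone formula computing the majority of the detectors.

If $Q_r=\forall$, we interchange AND with OR, and $(+)$-pulses with $(-)$-pulses, in the newly added parts.

**Lemma 12.** *For every $r$, $\alpha$ and slot $t$, there is an event $G_r(\alpha,t)$ with the following properties. It has probability at least $1-\Lambda^{-20}$, and it depends only on the marks of the coins of $\mathcal M_r$ in the slots $(t-T_r,t]$. Put $s=f_r(\alpha)$, and suppose that in these slots the references are correct and every input with value $s$ shows $s$. Then, on $G_r(\alpha,t)\cap\mathcal R$, the output shows $s$ in slots $t-1$ and $t$.*

We apply the lemma only to slots within $[-T/2,T/2]$.

*Proof.* For $r=0$, take the sure event and apply Lemma 10(a). For the inductive step, all preceding estimates are symmetric in the two signs, so we may assume $Q_r=\exists$. Put $W=\Lambda^{k+1}$.

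*Step 1: the rails.* For a rail $y=\operatorname{Lat}(u,v)$, define two events.

- $Y_y^+(t)$: the pulse $v$ is quiet at all slots of $(t-2T_{r-1},t]$, and $u$ fires at some slot of $(t-2T_{r-1},t-T_{r-1}]$.
- $Y_y^-(t)$: the pulse $u$ is quiet at all slots of $(t-2W,t]$, and $v$ fires at some slot of $(t-2W,t-W]$.

By Lemma 10(b), on $Y_y^\pm(t)$ the rail shows $\pm1$ in the slots $(t-T_{r-1},t]$. Lemma 11 and the independence of $u$ and $v$ give
$$P(Y_y^+(t))\ge c\Lambda^{-23/2},\qquad P(Y_y^-(t))\ge1-C\Lambda^{-9}.$$

*Step 2: good slots.* Let $\alpha^\pm$ extend $\alpha$ by $y_r=\pm1$.

If $s=+1$, fix a witness $\alpha'\in\{\alpha^+,\alpha^-\}$ with $f_{r-1}(\alpha')=+1$, and let $y$ be the rail to which it gives the value $+1$. Call $t$ *good* if $Y_y^+(t)\cap G_{r-1}(\alpha',t)$ holds. These two events involve different coins, so
$$P(t\text{ is good})\ge2\Lambda^{-12}.$$

If $s=-1$, then $f_{r-1}(\alpha^+)=f_{r-1}(\alpha^-)=-1$. Call $t$ *good* if
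$$\big[Y^-_{y_r}(t)\cap G_{r-1}(\alpha^-,t)\big]\cup\big[Y^-_{\bar y_r}(t)\cap G_{r-1}(\alpha^+,t)\big]$$
holds. The two rails use independent coins, so
$$P(t\text{ is not good})\le C\Lambda^{-18}+2\Lambda^{-20}\le\tfrac12\Lambda^{-17}.$$

In either case, the inductive hypothesis implies that $Z$ shows $s$ in slots $t-1$ and $t$ when $t$ is good. Here we use that the hypothesis requires nothing of the other rail, whose value is $-s$. Whether $t$ is good depends only on marks in the slots $(t-3W,t]$.

*Step 3: averaging.* Now fix $t$, and let $I=(t-V,t]$, where
$$V=\Lambda^{k+56}\ \text{ if }s=+1,\qquad V=\Lambda^{k+58}\ \text{ if }s=-1.$$
Slots at distance at least $3W$ are good independently. The fraction of good slots in $I$ therefore has variance at most $6W/V\le6\Lambda^{-55}$. By Chebyshev's inequality, it lies within $\frac12\Lambda^{-17}$ of its mean except with probability $24\Lambda^{-21}\le\frac12\Lambda^{-20}$.

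Call this event $\mathcal A$. On $\mathcal A$, the set $I$ contains at least $\Lambda^{k+44}$ good slots if $s=+1$. It contains at most $\Lambda^{k+41}$ slots that are not good if $s=-1$.

*Step 4: the detectors.* Condition on the marks of the coins of $\mathcal M_{r-1}$ and of the two rails, and suppose that $\mathcal A$ holds. This fixes the set of good slots and leaves the detectors' pulses independent. Say that a detector $\operatorname{Lat}(Z\wedge u,v)$ *succeeds* if the following holds.

- For $s=+1$: the pulse $v$ is quiet at all slots of $I$, and $u$ fires at some good slot of $(t-V,t-3]$.
- For $s=-1$: the pulse $u$ is quiet at every slot of $I$ that is not good, and $v$ fires at some slot of $(t-V,t-3]$.

In the first case, $Z\wedge u$ shows $+1$ in the slot where $u$ fires. In the second, $Z\wedge u$ shows $-1$ in all slots of $I$. By Lemma 10(b), a successful detector shows $s$ in slots $t-2$, $t-1$ and $t$.

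By Lemma 11, each detector fails with probability at most $C\Lambda^{-1}+\exp(-c\sqrt\Lambda)\le C'\Lambda^{-1}$. The probability that 21 or more fail is thus at most $2^{41}(C'/\Lambda)^{21}\le\frac12\Lambda^{-20}$.

Let $G_r(\alpha,t)$ be the event that $\mathcal A$ holds and at least 21 detectors succeed. It has probability at least $1-\Lambda^{-20}$, and Lemma 10(a) gives the stated output. All slots used lie in $(t-T_r,t]$, because $V+3W\le T_r$. ∎

#### B.2.4 Assembling the network

Take large cliques $B_1,\dots,B_K$, whose readers supply the signals $g_1,\dots,g_K$. Let $d$ be the least integer with $(3/4)^{2^d}\le\theta$, and make $3^d$ copies of $\mathcal M_q$. Each copy has its own coins, and its references are the readers of two new large cliques.

The *vote* of a copy is the gate whose inputs are its two references and its output. Combine the votes by a complete ternary tree of gates of depth $d$, and call the final signal $B_{\mathrm{out}}$.

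Condition on the large cliques, and work on the event in (5). Let $\mathbf g$ be the signs of the leaders at time $0$. There are three cases for each copy.

- Its references $(\oplus,\ominus)$ show $(+1,-1)$. By Lemma 12, its output shows $f(\mathbf g)$ in slots $-1$ and $0$, provided an event of conditional probability at least $1-\Lambda^{-20}$ holds. Its vote is then $f(\mathbf g)$.
- They show $(-1,+1)$. We apply Lemma 12 with the two signs interchanged, which is valid because Lemmas 9–11 are symmetric in them. With the same probability, the vote is $-f(-\mathbf g)=f(\mathbf g)$.
- They agree. The vote is then their common sign.

Outside exceptional events of total probability $3^d\Lambda^{-20}=O(\theta)$, a copy therefore votes $f(\mathbf g)$ unless both its references have sign $-f(\mathbf g)$. Call such a copy *spoiled*.

With no field on the references, and given $\mathbf g$, copies are spoiled independently with probability $1/4$. One level of the tree turns an error probability $p$ into at most $3p^2$. The spoiled copies thus carry the tree with probability at most $(3/4)^{2^d}\le\theta$. By Lemma 7(a), the field multiplies this probability by at most $e^{2\beta H}$. Lemmas 9 and 10(a) now give, at time $0$,
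$$P\big(|X_{B_{\mathrm{out}}}-m_*f(\mathbf g)|>\theta\big)=O(\theta). \tag{6}$$

Let $n_0$ be the number of nodes so far. It is at most $C(S/\theta)^{O(1)}$, with an absolute exponent. Add *followers*, each with input $X_{B_{\mathrm{out}}}$, until there are $n=n_0/\theta$ nodes. Every row of $J$ sums to one and the diagonal is zero, so the network is normalized.

By stationarity, a follower satisfies $\langle\sigma_i\rangle=\langle\tanh\beta(X_{B_{\mathrm{out}}}+h_i)\rangle$. Since $\tanh(\beta m_*)=m_*$, equation (6) gives
$$|\langle\sigma_i\rangle-m_*\mathbb Ef(\mathbf g)|\le O(\theta)+\beta h_i.$$
Summing over followers, and bounding the other $\theta n$ nodes trivially, proves (1). Lemma 7(c) gives (2).

Finally, replace $J$ by $(1-\omega)J+\omega(\mathbf 1\mathbf 1^T-I)/(n-1)$, which is normalized and strongly connected. Each update probability changes by at most $\beta\omega$. By (3), both chains are within $1/n$ of stationarity after time $e^{Cn}$. Run from the same state with the same marks, they separate before that time with probability at most $\beta\omega ne^{Cn}$. Taking $\omega=2^{-C'n}$ therefore changes $M/n$ by $O(1/n)=O(\theta)$. ∎

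### B.3 Theorem 5

Put $\delta=1/(5\kappa)$. Deciding a closed quantified Boolean formula $\psi$ is PSPACE-complete [12]. Given $\psi$, write
$$f(g_1,g_2)=(g_1\wedge\psi)\vee(g_2\wedge\neg\psi)$$
as a positive formula, padded so that its size $S$ is large. This function is $g_1$ or $g_2$, so it is odd. Apply Theorem 4 with $\theta=1/S$, and spread $\mathbf h$ uniformly over $B_1$.

If $\psi$ is true, then $M/n\ge2\gamma-\theta\ge\gamma$. If $\psi$ is false, then $\mathbb Eg_2=0$ by symmetry. Hence $M/n\le1/S\le n^{-\delta}$, because $n\le CS^{2\kappa}$.

For membership, let $P$ be the transition matrix of the discrete-time chain. From any state, it reaches the all-plus state in $n$ steps with probability at least $(c/n)^n$. The rows of $P^{2^k}$ are therefore within $2^{-n}$ of the stationary law for some $k=O(n\log n)$. Recursive squaring with polynomially many bits of precision computes any entry of $P^{2^k}$ in polynomial space. Summing over states then approximates $M$. ∎

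### B.4 Theorem 6

Suppose that such an algorithm exists. We use it to decide a closed prenex formula in polynomial time. Let $K$ be at least the size of the formula and at least a large constant.

*Excluding one candidate.* Suppose we are given at most $2K$ closed formulas $\psi_l$, each of size at most $K$, and $K$ distinct candidates $\mathbf x^1,\dots,\mathbf x^K$ for their vector of truth values. We show how to find a wrong candidate.

Write
$$f(\mathbf g)=\bigvee_{j=1}^K\Big(g_j\wedge\bigwedge_l[\psi_l\text{ has truth value }x^j_l]\Big)$$
as a positive formula of size $O(K^3)$. Build the network of Theorem 4 with $\theta=1/K$, so that $n\le CK^{4\kappa}$. Run the algorithm, and exclude the index $j$ for which $h(B_j)$ is smallest. This index satisfies $h(B_j)\le H/K$.

If no candidate is correct, the exclusion is safe. Otherwise $f(\mathbf g)=g_{j^*}$, where $\mathbf x^{j^*}$ is the correct candidate. By (1) and (2), the optimum is at least $\gamma n$. The algorithm's field therefore has
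$$M(\mathbf h)/n\ge\gamma n^{-\delta}\ge cK^{-4/5}.$$
On the other hand, $h(B_{j^*})\le H/K$ would give $M(\mathbf h)/n\le(\beta H+1)/K$. For large $K$ these bounds are incompatible, so $j\ne j^*$.

*Producing a short list.* For any $2K$ or fewer such formulas, we can now list fewer than $K$ vectors, one of which is their truth vector. Add the formulas one at a time, extending each listed vector in both ways. While the list has at least $K$ entries, choose $K$ of them and delete a wrong one.

*Recursion.* To evaluate at most $K$ formulas with at most $r$ quantifiers each, substitute both values for the outermost variable of each formula. This gives at most $2K$ formulas with at most $r-1$ quantifiers. Compute a list of fewer than $K$ candidates for their truth vector.

Distinct vectors in such a list can be told apart using fewer than $K$ coordinates, which are found greedily. Evaluate the formulas at these coordinates by a single recursive call. The answers identify the true vector, and hence the values of the original formulas.

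Formulas without quantifiers are evaluated directly. There is one recursive call per quantifier, so the total time is polynomial in $K$. Hence $\mathrm P=\mathrm{PSPACE}$. ∎
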